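# Order-Sharp Limits on Guaranteed Disturbance Rejection for Relay Sliding Mode Control with Fixed Linear Control Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive control allocation scheme of Tohidi, Yildiz and Kolmanovsky, stability is certified by requiring each of $r$ relays to dominate its own axis, for every admissible fault and allocation matrix. This paper determines how much such a guarantee can deliver. The actuators have symmetric limits and unknown effectiveness in $[\gamma,1]$, and the sliding surfaces and a fixed allocation matrix are chosen optimally. In the worst case over actuator arrays of any size, the guaranteed fraction of the physically rejectable disturbance set is of order $\gamma^{r-2}$ for fixed $r$, and is $r^{-r/2}e^{O(r)}$ for fixed $\gamma$. It falls from at least $1/(2r)$ to at most $2^{-r}$ as $1-\gamma$ crosses a range of order $r^{-1/2}$. For fixed $\gamma$, odd static nonlinear allocators still lose a factor exponential in $r$. If effectiveness may depend on the direction of deflection, these are limits on stability itself, in the sense of Filippov. They do not apply to boundary layer controllers or to proofs that exploit parameter adaptation.

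## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ m$ | Numbers of controlled axes and of actuators. |
| $B,\ b_j$ | Control matrix and its $j$th column. |
| $\gamma,\ \delta$ | Lowest effectiveness, and $\delta=(1-\gamma)/(1+\gamma)$. |
| $Z,\ h$ | Attainable set $B[-1,1]^m$ and its support function. |
| $W,\ w_i^T$ | Sliding surface matrix and its $i$th row. |
| $G,\ g_j^T$ | Allocation matrix and its $j$th row. |
| $\alpha_{\rm lin},\ \alpha_{\rm nl}$ | Best efficiency with a linear allocator, and with any odd allocator. |
| $\alpha^*(r,\gamma)$ | Infimum of $\alpha_{\rm lin}$ over all arrays with $r$ axes. |

## 1 Introduction

The control of an over-actuated vehicle is usually split in two. A controller requests $r$ virtual inputs, and an allocator spreads them over $m$ actuators [10]. Sliding mode controllers suit this structure because they absorb the allocation errors caused by faults [1,16,17].

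Tohidi, Yildiz and Kolmanovsky [16] combine one relay per axis with an adaptive linear allocator. They confine the adaptive parameters to a set on which no actuator saturates and every relay dominates the error on its axis. Their Theorem 4 gives a threshold on actuator effectiveness for this construction, which depends on the conditioning of $B$. Other coordinates, relay amplitudes or allocation matrices might do better, and it is natural to ask by how much.

Related results fall into three groups.

- **Linear allocation without faults.** A generalized inverse does not in general cover the attainable set [7]. For a box of commands, a linear allocator loses at most a factor $\sqrt r$ [11].
- **Analysis of relay systems.** Diagonal dominance and positive definiteness of the gain are classical sufficient conditions for sliding [18]. Conditions based on diagonal Lyapunov functions are given in [9].
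- **Robust synthesis.** Linear matrix inequalities give sufficient conditions for relay control under an uncertain input matrix [6].

We know of no earlier bound, valid for all surfaces and all allocation matrices, on the disturbance rejection that relays lose to unknown faults.

This paper gives such bounds, together with matching designs. The *efficiency* of a design is the fraction of the physically rejectable disturbance set for which every relay is dominant. Let $\alpha^*(r,\gamma)$ be the efficiency of the best linear design on the worst array, with symmetric limits and no restriction on $m$. We prove that

$$c^r\Big(\frac{\gamma}{\sqrt r}\Big)^{r-2}\ \le\ \alpha^*(r,\gamma)\ \le\ \min\Big\{C_r\,\gamma^{r-2},\ \Big(\frac{C}{\delta\sqrt r}\Big)^{r}\Big\},\tag{1}$$

where $c$ and $C$ are absolute constants and $C_r$ depends only on $r$. Two axes therefore lose only a constant factor. For three axes the guaranteed disturbance scales as $\gamma^2$, and for six axes as $\gamma^5$, although the actuators can reject a disturbance that scales as $\gamma$. Large random arrays realize the upper bounds. The constants are not optimized.

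For the fault model of [16], these results limit the guarantee. If the two directions of an actuator may degrade differently, they also limit the actual stability of any ideal relay loop with a fixed allocator. Remark 2 explains what escapes them.

Section 2 collects preliminary results. Section 3 defines efficiency and relates it to [16] and to stability. Section 4 gives the designs, and Section 5 proves the limits. Section 6 contains two examples, and Section 7 is a summary.

## 2 Background

The Euclidean and spectral norms are written $\|\cdot\|$. We put $t_\pm=\max(\pm t,0)$ and $\operatorname{sign}0=1$. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. Their values may change from line to line. The Euclidean unit ball is $\mathbb B^n$, and $\sigma$ is the uniform probability on the unit sphere of $\mathbb R^r$.

The following known results are used.

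**(F1)** [12] If nonzero vectors $b_j$ span $\mathbb R^r$, then after an invertible linear change of coordinates, $b_j=c_j\hat b_j$ with $\|\hat b_j\|=1$, $c_j>0$ and $\sum_jc_j\hat b_j\hat b_j^T=I$. In these *Lewis coordinates*, $\sum_jc_j=r$, and so $\sum_j|w^Tb_j|\le\sqrt r\,\|w\|$.

**(F2)** A zonotope $Y=\sum_e[-a_e,a_e]\subset\mathbb R^r$ has volume $2^r\sum_{|S|=r}|\det(a_e)_{e\in S}|$. If this is positive, its polar satisfies $\operatorname{vol}Y\operatorname{vol}Y^\circ\ge4^r/r!$ [14].

**(F3)** [8] A real matrix with $K_{ii}\ge\sum_{l\ne i}|K_{il}|$ for all $i$ has nonnegative determinant. If these inequalities are strict and the off-diagonal entries are nonpositive, its inverse is entrywise nonnegative. Any real $r\times r$ matrix with $K+K^T\succ0$ satisfies $\det(K+K^T)\le2^r\det K$.

**(F4)** Let $x$ be uniform on a symmetric convex body $Q\subset\mathbb R^r$, with covariance $T^2$, $T\succ0$. Then $\mathbb E|g^Tx|\ge\|Tg\|/\sqrt2$, by the moment bound for log-concave laws [3]. Also, $\det T\ge(2\pi e)^{-r/2}\operatorname{vol}Q$, because the Gaussian law maximizes entropy.

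**(F5)** [4, Theorem 5.1] Suppose a family of sets picks out at most $s(n)$ subsets of any $n$ points. Draw $m$ independent points with law $\sigma$. With probability at least $1-1/m$, every set $E$ of the family contains at most $2m\sigma(E)+4\log(4m\,s(2m))$ of them.

For a matrix $A$ with $r$ columns and at most $r$ rows, define
$$E_A=\{b\in\mathbb R^r:\|Ab\|_1\le1\}.$$

**Lemma 1.** Let $r\ge3$ and let $A$ have full row rank.

1. If $A$ has $r$ rows, then $\sigma(E_A)\le(e/\sqrt r)^r/|\det A|$.
2. If $A$ has $r-2$ rows, then $\sigma(E_A)\le\det(AA^T)^{-1/2}$.
3. If $\|w\|=1$, then $\sigma\{|w^Tb|\le t\}\le t\sqrt r$ and $\sigma\{|w^Tb|>t\}\le2e^{-rt^2/2}$.

**Proof.** The set $E_A$ contains the segments from the origin to its unit vectors, so $\sigma(E_A)\le\operatorname{vol}E_A/\operatorname{vol}\mathbb B^r$. Part 1 follows from $\operatorname{vol}E_A=2^r/(r!\,|\det A|)$ and $\operatorname{vol}\mathbb B^r\ge(2/\sqrt r)^r$.

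The orthogonal projection of $\sigma$ onto an $(r-2)$-dimensional subspace is uniform on the unit ball of that subspace. Part 2 follows, since the $\ell_1$ ball lies inside the Euclidean ball.

The density of $w^Tb$ is at most $\sqrt{r/(2\pi)}$, which gives the first bound in part 3. The second is the standard cap estimate [2]. ∎

**Lemma 2.** Let $m\ge r\ge3$, and draw $b_1,\dots,b_m$ independently from $\sigma$. With probability at least $1-1/m$, every set $E$ that is an $E_A$ or the complement of one satisfies
$$\#\{j:b_j\in E\}\le2m\sigma(E)+C_0r^2\log m,\tag{2}$$
where $C_0$ is absolute. If (2) holds and $m\ge4C_0r^2\log m$, then
$$\sum_j|w^Tb_j|\ge\frac{m\|w\|}{16\sqrt r}\quad\text{for all }w.\tag{3}$$

**Proof.** Pad $A$ with zero rows so that it is square. By Sauer's lemma, $N$ affine inequalities in $r^2$ variables have at most $(N+1)^{r^2}$ truth patterns.

For $n$ given points, the signs of the entries of the vectors $Ab_j$ thus form at most $(nr+1)^{r^2}$ patterns. Once these signs are fixed, the conditions $b_j\in E_A$ are $n$ affine inequalities in $A$. Hence $s(n)\le2(nr+1)^{2r^2}$, and (F5) gives (2).

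For unit $w$, (2) and Lemma 1 show that at most $m/2$ points satisfy $|w^Tb_j|\le1/(8\sqrt r)$. This gives (3). ∎

## 3 Relay Control with Control Allocation

Consider
$$\dot x=B\Lambda u+d,\qquad x\in\mathbb R^r,\quad u\in[-1,1]^m.\tag{4}$$
Here $r\ge2$, and $B$ has rank $r$ and nonzero columns. The matrix $\Lambda$ belongs to the set $\mathcal L$ of diagonal matrices with entries in $[\gamma,1]$, where $0<\gamma<1$. These are the dynamics of the sliding variable in [16] when the feedforward terms vanish and the limits are scaled to one.

The set $Z=B[-1,1]^m$ has support function $h(w)=\sum_j|w^Tb_j|$. When $\Lambda=\gamma I$, no controller can reject a constant disturbance outside $\gamma Z$. On the other hand, for $d\in\alpha\gamma Z$, the law $u=-\operatorname{sign}(B^Tx)$ gives $x^T\dot x\le-(1-\alpha)\gamma h(x)$ for every fault. Thus $\gamma Z$ is the physically rejectable set.

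A *design* consists of an invertible matrix $W$ and an odd map $\phi:\{\pm1\}^r\to[-1,1]^m$. It defines the control law
$$s=Wx,\qquad u=-\phi(\operatorname{sign}s).\tag{5}$$
The design is *linear* if $\phi(\epsilon)=G\epsilon$. The actuator limits then read $\|g_j\|_1\le1$.

**Definition 1.** For $\alpha>0$, a design is *$\alpha$-admissible* if
$$\epsilon_i\,w_i^TB\Lambda\phi(\epsilon)\ge\alpha\gamma\,h(w_i)\quad\text{for all }i,\ \epsilon\in\{\pm1\}^r,\ \Lambda\in\mathcal L.\tag{6}$$
The supremum of such $\alpha$ over linear designs is $\alpha_{\rm lin}(B,\gamma)$, and over all designs it is $\alpha_{\rm nl}(B,\gamma)$. Finally, $\alpha^*(r,\gamma)=\inf\alpha_{\rm lin}(B,\gamma)$, the infimum being over all $m$ and $B$.

Introduce the increasing, positively homogeneous and superadditive function
$$\ell(t)=\min(t,\gamma t)=\gamma t-(1-\gamma)t_-=\tfrac{1+\gamma}{2}\,(t-\delta|t|).\tag{7}$$
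Minimizing over $\Lambda$ shows that (6) is equivalent to
$$\sum_j\ell\big(\epsilon_i\,(w_i^Tb_j)\,\phi_j(\epsilon)\big)\ge\alpha\gamma\,h(w_i)\quad\text{for all }i,\epsilon.\tag{8}$$
In particular, $\alpha\le1$. Admissibility is unchanged by positive scaling of the rows of $W$, and both efficiencies are unchanged by a linear change of coordinates in $x$.

**Remark 1.** Section 4 of [16] imposes two requirements on the allocator $u=\theta^Tv$, for commands in the box $|v_i|\le M_i$. The actuators must not saturate, and
$$\big|\big((B\Lambda\theta^T-I)v+d\big)_i\big|<M_i.$$
Suppose these hold for all $\Lambda\in\mathcal L$ and $d\in\alpha\gamma Z$, even for a single $\theta$ in the projection set. Taking $v=\operatorname{diag}(M)\epsilon$ shows that $W=I$, $G=\theta^T\operatorname{diag}(M)$ is $\alpha$-admissible. Other coordinates for the controlled states give other matrices $W$.

Conversely, let $(W,G)$ be $\alpha$-admissible. In the coordinates $s$, put $M_i=\max_\Lambda(WB\Lambda G)_{ii}$ and $\theta^T=G\operatorname{diag}(M)^{-1}$. Both requirements then hold for every smaller $\alpha$. Hence $\alpha_{\rm lin}$ is exactly the best that these requirements can certify.

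A fault is called *directional* if actuator $j$ has effectiveness $\lambda_j^+\in[\gamma,1]$ when $u_j>0$, and $\lambda_j^-\in[\gamma,1]$ when $u_j<0$. Solutions are understood in the sense of Filippov: $\dot x$ lies in the convex hull of the velocities in the orthants adjacent to $s$.

**Theorem 1.** Consider (4)–(5) with directional faults.

1. If the design is $\alpha$-admissible and $d(t)\in\alpha'\gamma Z$ with $\alpha'<\alpha$, then each $|s_i|$ decreases to zero in finite time and stays there.
2. If $\alpha>\alpha_{\rm lin}(B,\gamma)$, then for every linear design there are a constant directional fault, a constant $d\in\alpha\gamma Z$ and a solution $x(t)=t\xi$ with $\xi\ne0$. If $\alpha>\alpha_{\rm nl}(B,\gamma)$, the same holds for every design.

**Proof.** Where $s_i\ne0$, (6) gives $\frac{d}{dt}|s_i|\le-(\alpha-\alpha')\gamma h(w_i)$. This proves part 1.

For part 2, choose $\alpha'$ strictly between $\alpha$ and the relevant efficiency. Put
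$$F_i=\operatorname{conv}\{B\Lambda\phi(\epsilon):\epsilon_i=1,\ \Lambda\in\mathcal L\}.$$
Suppose that every $F_i$ is disjoint from $\alpha'\gamma Z$. By separation, there are vectors $p_i$ with $p_i^Tf>\alpha'\gamma h(p_i)$ for all $f\in F_i$. Since $\phi$ is odd, (6) holds strictly with $p_i$ and $\alpha'$ in place of $w_i$ and $\alpha$.

The $p_i$ are linearly independent. Indeed, if $\sum_iz_ip_i=0$ with $z\ne0$, then $\epsilon=\operatorname{sign}z$ gives $0=\sum_i|z_i|\epsilon_ip_i^TB\phi(\epsilon)>0$. We have thus found an $\alpha'$-admissible design with the same $\phi$, contrary to the choice of $\alpha'$.

Consequently, for some $i$, some probability weights $\pi_\epsilon$ on $\{\epsilon_i=1\}$ and some $\Lambda_\epsilon\in\mathcal L$,
$$d'=\sum_\epsilon\pi_\epsilon B\Lambda_\epsilon\phi(\epsilon)\in\alpha'\gamma Z.$$
Let $\lambda_j^\pm$ be the average of $(\Lambda_\epsilon)_{jj}$ with weights $\pi_\epsilon(-\phi_j(\epsilon))_\pm$, or $1$ if these weights all vanish. Replacing the matrices $\Lambda_\epsilon$ by this one directional fault leaves the sum unchanged.

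Take $\xi$ to be a positive multiple of $W^{-1}e_i$, small enough that $d=d'+\xi\in\alpha\gamma Z$. The orthants adjacent to the ray $\{t\xi:t>0\}$ are those with $\epsilon_i=1$. The $\pi$-average of their velocities is $d-d'=\xi$, so $t\xi$ is a solution. ∎

In this solution, $r-1$ relays chatter, and their net effect leaves the remaining axis unable to hold the disturbance.

## 4 Determination of the Surfaces and the Allocation Matrix

For mild faults, a single design works independently of the conditioning of $B$.

**Theorem 2.** For every array, $\alpha_{\rm lin}\ge1/m$. If $\delta\sqrt r<1$, then also
$$\alpha_{\rm lin}\ge(1-\delta\sqrt r)/r.$$

**Proof.** Choose $r$ columns with the largest absolute determinant, and let $W$ be the inverse of the matrix they form. By Cramer's rule, $|w_i^Tb_j|\le1$, so $h(w_i)\le m$. Assign one chosen actuator to each relay and switch off the others. The left side of (6) is then at least $\gamma$, which proves the first claim.

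For the second claim, use Lewis coordinates, with $W=I$ and $g_j=\hat b_j/\sqrt r$. Then
$$\sqrt r\,B\Lambda G=\sum_j\lambda_jc_j\hat b_j\hat b_j^T=\tfrac{1+\gamma}{2}(I+X),\qquad\|X\|\le\delta.$$
The left side of (6) is at least $\gamma(1-\delta\sqrt r)/\sqrt r$, while $h(e_i)\le\sqrt r$. ∎

For three axes, the condition $\delta\sqrt r<1$ is $\gamma>2-\sqrt3\approx0.27$.

**Remark 2.** The second design also shows what the limits below do not cover. It satisfies $B\Lambda G\succeq\gamma r^{-1/2}I$ for every $\gamma$, and $\|d\|\le\alpha\gamma\sqrt r$ on $\alpha\gamma Z$. If $u=-G\omega$ and $\omega$ is a subgradient of a convex function $V$, the classical argument [18] gives
$$\dot V\le-\gamma\|\omega\|\big(\|\omega\|/\sqrt r-\alpha\sqrt r\big).$$
Let $\alpha<1/r$. Taking $V=\|x\|_1$ proves stability of the relay loop for non-directional faults, although individual axes may leave their surfaces. Taking $V$ to be a sum of Huber functions proves boundedness of the boundary layer version, even for directional faults. Proofs that use the evolution of the adaptive parameters also fall outside Definition 1.

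For severe faults, the design uses only actuators that lie close to a coordinate plane.

**Theorem 3.** For every array and every $\gamma\in(0,1)$,
$$\alpha_{\rm lin}\ge c^r(\gamma/\sqrt r)^{r-2}.$$

**Proof.** Use Lewis coordinates. Give actuator $j$ the probability $\nu(j)=c_j/r$, and put $\eta=\gamma/12$.

**Step 1: a basis with many nearby actuators.** Draw $a_1,\dots,a_r$ independently from the vectors $\hat b_j$, with law $\nu$. By the Cauchy–Binet formula,
$$\mathbb E\det(a_1,\dots,a_r)^2=r!/r^r\ge2\cdot4^{-r}.$$
Since the determinant is at most one in absolute value, the event $\mathcal A=\{|\det|\ge2^{-r}\}$ has probability at least $4^{-r}$.

Put $f_1=(a_1+a_2)/2$, $f_2=(a_1-a_2)/2$, and $f_k=a_k$ for $k\ge3$. Define
$$\begin{aligned}
Q_1&=\operatorname{conv}\{\pm a_2/2,\ \pm\eta f_l:l\ge3\},\\
Q_2&=\operatorname{conv}\{\pm a_1/2,\ \pm\eta f_l:l\ge3\},\\
Q_k&=\operatorname{conv}\{\pm f_1/2,\ \pm\eta f_l:l\ne1,k\},\qquad k\ge3.
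\end{aligned}$$
Each $Q_k$ lies in $\mathbb B^r$ and does not depend on $a_k$. Let $D_k$ be the set of $j$ such that $t\hat b_j\in a_k+Q_k$ for some $|t|\le2$. We claim that some draw in $\mathcal A$ satisfies
$$\nu(D_k)\ge\kappa\ \text{ for all }k,\qquad\text{with }\kappa\ge c^r(\gamma/\sqrt r)^{r-2}.\tag{9}$$

Fix $k$ and the vectors $a_l$, $l\ne k$. Let $\chi(b)$ be the determinant with $b$ in position $k$, and call $j$ *eligible* if $|\chi(\hat b_j)|\ge2^{-r}$. If an eligible index exists, the fixed vectors span a parallelepiped of $(r-1)$-volume at least $2^{-r}$. In that case
$$\operatorname{vol}_{r-1}Q_k\ge\frac{\eta^{r-2}}{8\,(r-1)!}.$$

For each eligible $j$, choose $\rho_j$ with $\frac12<|\rho_j|\le1$ so that $z_j=\rho_j\hat b_j$ has $\chi(z_j)\in\{1,\frac12,\dots,2^{-r}\}$. The points $z_j$ lie in $\mathbb B^r$, on $r+1$ hyperplanes parallel to $Q_k$. If $z_{j'}-z_j\in Q_k/2$, then $j'\in D_k$ for the choice $a_k=\hat b_j$.

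Call an eligible $j$ *light* if this choice gives $\nu(D_k)<\kappa$. Take a maximal family of light indices whose points $z_j$ have pairwise differences outside $Q_k/2$. The corresponding sets $z_j+Q_k/4$ are disjoint and lie in $\frac54\mathbb B^r$. Comparing volumes in each hyperplane, the family has at most
$$N=8(r+1)5^{r-1}(r-1)!\,\operatorname{vol}(\mathbb B^{r-1})\,\eta^{2-r}\le C^r(\sqrt r/\gamma)^{r-2}$$
members. By maximality, their sets $D_k$ cover all light indices.

Hence the probability that $\mathcal A$ holds and $\nu(D_k)<\kappa$ is at most $N\kappa$. Choosing $\kappa=4^{-r}/(2rN)$ and summing over $k$ proves (9).

**Step 2: the surfaces.** Fix such a draw, and fix a multiplier $t$ for each member of each $D_k$. Put $D_2^+=D_1$. Put $D_2^-=D_2$, with the multipliers negated.

Write $y$ for the coordinates of $t\hat b_j$ in the basis $f_1,\dots,f_r$. For $k\ge3$, let $\zeta_k\in[-\frac12,\frac12]$ be a $\nu$-median of $y_1$ on $D_k$, and let $D_k^\pm$ be the part of $D_k$ where $\pm(y_1-\zeta_k)\ge0$. Every group $D_k^\pm$, $2\le k\le r$, has probability at least $\kappa/2$.

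Now replace the first coordinate by $y_1-\sum_{k\ge3}\zeta_ky_k$, and let $W$ be the resulting coordinate map. On $D_k^\pm$, the new coordinates $y=tW\hat b_j$ satisfy
$$y_k\ge\tfrac12,\qquad\sum_{l\ne1,k}|y_l|\le\eta,\qquad\pm y_1\ge\tfrac12\mathbf 1_{k=2}-\eta.\tag{10}$$
Cramer's rule and Hadamard's inequality give $\|w_i\|\le r2^r$. Hence $h(w_i)\le r^{3/2}2^r$.

**Step 3: the allocation matrix.** Let $G^{k,\pm}$ have the row $t(e_k\pm e_1)^T/(2\nu(D_k^\pm))$ for each $j\in D_k^\pm$, and zero rows elsewhere. Its rows have $\ell_1$ norm at most $4/\kappa$. For this matrix, the left side of (8) equals $r$ times the $\nu$-average over $D_k^\pm$ of
$$\ell\big(\epsilon_iy_i(\epsilon_k\pm\epsilon_1)/2\big).$$

For each $\epsilon$, exactly one of the two groups $D_k^\pm$ is active, and for that group $(\epsilon_k\pm\epsilon_1)/2=\epsilon_k=\pm\epsilon_1$. Let $n_{ik}$ be the sum of the averages of $|y_i|$ over the two groups. By (10), their joint contribution, divided by $r$, is at least

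- $\gamma/2$ in row $k$;
- $-n_{ik}$ in each row $i\ne1,k$, where $\sum_{i\ne1,k}n_{ik}\le2\eta$;
- $\frac\gamma2\mathbf 1_{k=2}-\eta$ in row $1$.

Define $R_{ik}=n_{ik}\mathbf 1_{i\ne k}+\eta\mathbf 1_{i=2}$ for $2\le i,k\le r$. The column sums of $R$ are at most $3\eta=\gamma/4$. By the Neumann series, the vector $p=\frac12(I-2R/\gamma)^{-1}\mathbf 1$ satisfies
$$p\ge0,\qquad\|p\|_1\le r,\qquad\tfrac\gamma2p-Rp=\tfrac\gamma4\mathbf 1.$$
With the weights $p_k$, each row $i\ge2$ receives at least $\frac\gamma2p_i-(Rp)_i=\gamma/4$. Row $1$ receives at least $\frac\gamma2p_2-\eta\|p\|_1\ge\frac\gamma2p_2-(Rp)_2=\gamma/4$.

The matrix $G=\frac{\kappa}{8r}\sum_{k,\pm}p_kG^{k,\pm}$ respects the actuator limits. By superadditivity of $\ell$, it makes the left side of (8) at least $\kappa\gamma/32$. Thus $\alpha_{\rm lin}\ge\kappa/(32r^{3/2}2^r)$. ∎

## 5 Limits on the Efficiency

**Theorem 4.** Let $m\ge r\ge3$, and draw the columns of $B$ independently from $\sigma$. With probability at least $1-1/m$, the following hold for all $\gamma\in(0,1)$:

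$$\alpha_{\rm lin}\le C_r\Big(\gamma^{r-2}+\frac{\log m}{m}\Big),\tag{11}$$

$$\alpha_{\rm lin}\le\Big(\frac{C}{\delta\sqrt r}\Big)^r+\frac{Cr^{5/2}\log m}{m},\tag{12}$$

$$\alpha_{\rm nl}\le C\sqrt r\,e^{-c\delta^2r}+\frac{Cr^{5/2}\log m}{m}.\tag{13}$$

The proof occupies the next three subsections. The difficulty is that $W$ may be arbitrarily ill-conditioned. In each case, we show that the actuators carrying a substantial part of the effort lie in a few sets of small measure.

Fix an array satisfying (2). We may assume (3), since otherwise $m<4C_0r^2\log m$ and all three bounds follow from $\alpha\le1$.

For an $\alpha$-admissible linear design, put
$$K=WBG,\qquad\mu_i=K_{ii}-\sum_{l\ne i}|K_{il}|,\qquad\tau_{il}=-\operatorname{sign}K_{il},$$
and
$$k_i(\epsilon)=\epsilon_i(K\epsilon)_i=\mu_i+\sum_{l\ne i}|K_{il}|\,|\epsilon_i-\tau_{il}\epsilon_l|.\tag{14}$$
Taking $\Lambda=\gamma I$ in (6) gives
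$$\mu_i\ge\alpha h(w_i)\ge\frac{\alpha m\|w_i\|}{16\sqrt r}>0.\tag{15}$$
By (7) and (8), we also have
$$\sum_j\big(\epsilon_i(w_i^Tb_j)\,g_j^T\epsilon\big)_-\le\frac{\gamma}{1-\gamma}\,k_i(\epsilon),\qquad
\delta\sum_j|w_i^Tb_j|\,|g_j^T\epsilon|\le k_i(\epsilon).\tag{16}$$

### 5.1 Severe faults

The next lemma explains the exponent $r-2$: any active actuator can be made to work against all but two of the axes. Its determinant estimate is in the spirit of the matrix-tree theorem.

**Lemma 3.** Let $g,y\in\mathbb R^r$ with $g\ne0$. There are a set $S$ of $r-2$ indices and sign vectors $\epsilon^i$, $i\in S$, such that
$$\big(\epsilon^i_i\,y_i\,g^T\epsilon^i\big)_-\ge\tfrac13|y_i|\,\|g\|_1\quad(i\in S),\qquad\prod_{i\in S}k_i(\epsilon^i)\le(2r)^{r-2}\det K_{SS}.$$

**Proof.** Normalize $\|g\|_1=1$, and call $\sum_{l\in J}|g_l|$ the mass of a set $J$. For each $i$, list the indices with $i$ first and the others in nonincreasing order of $|K_{il}|$. Let $J_i$ be the shortest initial segment with mass greater than $1/3$. Draw an arc from $i$ to every other member of $J_i$.

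A strongly connected component with no outgoing arcs contains some $J_i$, so its mass exceeds $1/3$. There are therefore at most two such components. Choose two distinct roots that together meet all of them, and let $S$ consist of the remaining indices.

Every $i\in S$ has a directed path to a root. Let $\pi(i)\in J_i\setminus\{i\}$ be the next vertex on a shortest such path. Let $J_i'$ be $J_i$ without its last element. It contains $i$ and has mass at most $1/3$. Define
$$\epsilon^i_i=1,\qquad\epsilon^i_l=\tau_{il}\ \ (l\in J_i'\setminus\{i\}),\qquad\epsilon^i_l=-\operatorname{sign}(y_ig_l)\ \ (l\notin J_i').$$
Then $y_ig^T\epsilon^i\le|y_i|(\frac13-\frac23)$, which is the first claim.

For $l\notin J_i'$ we have $|K_{il}|\le|K_{i\pi(i)}|$. Hence, by (14),
$$k_i(\epsilon^i)\le2r\big(\mu_i+|K_{i\pi(i)}|\big).$$

Split row $i$ of $K$ into
$$\big(\mu_i+|K_{i\pi(i)}|\big)e_i^T+K_{i\pi(i)}e_{\pi(i)}^T$$
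and a remainder. Both parts are diagonally dominant with nonnegative diagonal, and remain so on restriction to the columns in $S$. Expand $\det K_{SS}$ by multilinearity. Every term is nonnegative by (F3). The term using all the first parts is triangular when $S$ is ordered by distance to the roots. It equals $\prod_{i\in S}(\mu_i+|K_{i\pi(i)}|)$, which proves the second claim. ∎

**Proof of (11).** We may assume $\gamma\le1/2$. Put $\beta=r2^{r+1}\gamma$, $U=\sum_j\|g_j\|_1$, and
$$H_j=\sum_{i,\epsilon}\frac{\big(\epsilon_i(w_i^Tb_j)\,g_j^T\epsilon\big)_-}{k_i(\epsilon)}.$$
By (16), $\sum_jH_j\le\beta$. Call $j$ *good* if $g_j\ne0$ and $H_j\le2\beta\|g_j\|_1/U$. The other actuators contribute at most $U/2$ to $U$. Since $\|g_j\|_1\le1$, at least $U/2$ actuators are good.

For a good $j$, apply Lemma 3 with $g=g_j$ and $y=Wb_j$. It gives
$$\sum_{i\in S}\frac{|w_i^Tb_j|}{k_i(\epsilon^i)}\le\frac{6\beta}{U}.$$
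Thus $b_j\in E_A$, where $A$ has the rows $Uw_i^T/(6\beta k_i(\epsilon^i))$, $i\in S$.

Let $W_S$ consist of the rows of $W$ in $S$. Every column of $BG$ has norm at most $U$. The Cauchy–Binet and Hadamard inequalities therefore give
$$\det K_{SS}\le\det(W_SW_S^T)^{1/2}\,U^{r-2}.$$
Together with Lemma 3, this yields $\det(AA^T)^{1/2}\ge(12r\beta)^{-(r-2)}$. By Lemma 1, $\sigma(E_A)\le(12r\beta)^{r-2}$.

At most $\binom r2\,2^{r(r-2)}$ matrices $A$ can arise in this way. Counting the good actuators by (2), we obtain
$$U\le C_r\big(m\gamma^{r-2}+\log m\big).\tag{17}$$
Finally, $\mu_1\le K_{11}\le\|w_1\|U$, so (15) gives $\alpha\le16\sqrt r\,U/m$. ∎

### 5.2 Many axes

We first scale the rows of $W$ so that $K$ is also dominant by columns. This device is familiar from work on directed Laplacians [5].

Let $\hat K$ have the diagonal of $K$ and the off-diagonal entries $-|K_{il}|$. By (F3), $a=\hat K^{-T}\mathbf 1$ is positive. Replace $w_i$ by $a_iw_i$. After this scaling,
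$$K_{ll}-\sum_{i\ne l}|K_{il}|=1\ \text{ for all }l,\qquad\sum_i\mu_i=r.\tag{18}$$
Define the seminorm $q(x)=\sum_{i\ne l}|K_{il}|\,|x_i-\tau_{il}x_l|$ and the body
$$Q=\{x\in[-1,1]^r:q(x)\le2r\}.$$

**Lemma 4.** Under (18), $\operatorname{vol}Q\ge8^{-r}/\det K$, and
$$\sum_j\|Wb_j\|_1\,|g_j^Tx|\le3r/\delta\quad\text{for all }x\in Q.\tag{19}$$

**Proof.** Fix $x\in Q$ and $i$, and put $\tau_{ii}=1$. For $t$ uniform on $[-1,1]$, let $\epsilon_l=\tau_{il}\operatorname{sign}(\tau_{il}x_l-t)$. Then
$$\mathbb E\epsilon=x,\qquad\mathbb E|\epsilon_i-\tau_{il}\epsilon_l|=|x_i-\tau_{il}x_l|.$$
Average the second inequality in (16), using (14) and Jensen's inequality:
$$\delta\sum_j|w_i^Tb_j|\,|g_j^Tx|\le\mu_i+\sum_{l\ne i}|K_{il}|\,|x_i-\tau_{il}x_l|.$$
Summing over $i$ proves (19).

Let $Y$ be the zonotope with support function $\|x\|_1+q(x)$. Its generators are the vectors $e_i$ with weight $1$, and the vectors $e_i-\tau_{il}e_l$ with weight $|K_{il}|$. Determinants of these integer vectors are at most their own squares in absolute value. By (F2) and the Cauchy–Binet formula, $\operatorname{vol}Y\le2^r\det L$, where
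$$L=I+\sum_{i\ne l}|K_{il}|(e_i-\tau_{il}e_l)(e_i-\tau_{il}e_l)^T.$$
Comparing entries and using (18) gives $L=K+K^T-\operatorname{diag}(\mu)$. Hence $0\prec L\preceq K+K^T$, and (F3) yields $\operatorname{vol}Y\le4^r\det K$. By (F2),
$$\operatorname{vol}(rY^\circ)\ge\frac{r^r}{r!\,\det K}\ge\frac1{\det K}.$$

The set $rY^\circ$ lies in $\{\|x\|_1\le r\}$, which is covered by $2^r\binom{2r}{r}\le8^r$ unit lattice cubes. One cube contains a part of $rY^\circ$ of volume at least $8^{-r}/\det K$. Since $q\le r$ on that part, subtracting any one of its points moves it into $Q$. ∎

**Proof of (12).** Let $T^2$ be the covariance of the uniform law on $Q$, and put $\Delta=|\det W|^{1/r}$. Averaging (19) and using (F4) gives
$$\sum_j\|Wb_j\|_1\,\|Tg_j\|\le3\sqrt2\,r/\delta.\tag{20}$$

The sum of the singular values of $BGT=\sum_jb_j(Tg_j)^T$ is at most $\sum_j\|Tg_j\|$. By the arithmetic–geometric mean inequality, (F4) and Lemma 4,
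$$\sum_j\|Tg_j\|\ge r\,|\det(BGT)|^{1/r}=\frac{r(\det K\det T)^{1/r}}{\Delta}\ge\frac{r}{8\sqrt{2\pi e}\,\Delta}\ge\frac{r}{34\Delta}.$$

By (20), the actuators with $\|Wb_j\|_1>300\Delta/\delta$ contribute less than $r/(68\Delta)$ to this sum. Also, $\|Tg_j\|\le1$, because $|g_j^Tx|\le1$ on $Q$. Hence at least $r/(68\Delta)$ actuators lie in $E_A$, where $A=\delta W/(300\Delta)$. Since $|\det A|=(\delta/300)^r$, Lemma 1 and (2) give
$$\frac{r}{68\Delta}\le2m\Big(\frac{300e}{\delta\sqrt r}\Big)^r+C_0r^2\log m.$$

Finally, Hadamard's inequality, (15) and (18) give
$$\Delta\le\frac1r\sum_i\|w_i\|\le\frac{16\sqrt r}{\alpha m}.$$
The last two inequalities imply (12). ∎

### 5.3 Nonlinear allocators

**Proof of (13).** Let $(W,\phi)$ be $\alpha$-admissible, and let $v_i^T$ be the rows of $W^{-T}$.

A standard normal variable $X$ has $\mathbb E\log|X|>-\log2$. Normalizing a Gaussian vector therefore gives
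$$\int\log|v^T\xi|\,d\sigma(\xi)\ge\log\frac{\|v\|}{2\sqrt r}.$$
Hence some unit vector $\xi$, with $z=W^{-T}\xi$, satisfies
$$\prod_i|z_i|\ge(2\sqrt r)^{-r}\prod_i\|v_i\|\ge\frac{(2\sqrt r)^{-r}}{|\det W|}.$$
Put $A=\operatorname{diag}(z)W$. Then $|\det A|\ge(2\sqrt r)^{-r}$ and $\mathbf 1^TA=\xi^T$.

Take $\epsilon=\operatorname{sign}z$, multiply row $i$ of (8) by $|z_i|$, and sum over $i$. By (7) and the subadditivity of $h$,
$$\alpha\gamma\,h(\xi)\le\frac{1+\gamma}{2}\sum_j\big(|\xi^Tb_j|-\delta\|Ab_j\|_1\big)_+.$$
Since $\|Ab_j\|_1\ge|\xi^Tb_j|$, each actuator contributes at most $\gamma$ to the right side. It contributes nothing unless
$$\|Ab_j\|_1\le\frac1{4e}\qquad\text{or}\qquad|\xi^Tb_j|>\frac{\delta}{4e}.$$
By Lemma 1, these two sets have measure at most $2^{-r}$ and $2e^{-\delta^2r/(32e^2)}$. Now (2) and (3) give (13). This completes the proof of Theorem 4. ∎

### 5.4 The worst-case efficiency

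**Corollary 1.** The bounds (1) hold for all $r\ge2$ and $\gamma\in(0,1)$. In particular:

1. For fixed $r$, $\ c_r\gamma^{r-2}\le\alpha^*(r,\gamma)\le C_r\gamma^{r-2}$.
2. For fixed $\gamma$, $\ \log\alpha^*(r,\gamma)=-\frac r2\log r+O(r)$.
3. If $\delta\le1/(2\sqrt r)$, then $\alpha^*\ge1/(2r)$. If $\delta\ge C/\sqrt r$ for a sufficiently large absolute $C$, then $\alpha^*\le2^{-r}$.

**Proof.** Use Theorems 2 and 3, and let $m\to\infty$ in (11) and (12). For $r=2$, the upper bounds follow from $\alpha\le1$. ∎

**Remark 3.** The limits also bind for finite arrays. If $m\le\gamma^{2-r}$, the arrays of Theorem 4 satisfy
$$1/m\le\alpha_{\rm lin}\le C_r(\log m)/m.$$
Switching off all but $r$ actuators is then optimal up to a factor $C_r\log m$. We do not claim that the nonlinear bound (13) is sharp.

## 6 Examples

**An aircraft model.** A favorable geometry can avoid the loss entirely. In the ADMIRE model used in [16], the columns for the canard, the two elevons and the rudder are
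$$(0,\,1.6532,\,0)^T,\qquad(\mp4.2423,\,-1.2735,\,\mp0.2805)^T,\qquad(1.4871,\,0.0024,\,-0.8823)^T.$$
Restrict the canard to $\pm25^\circ$. The other limits are $\pm30^\circ$. Use as a basis $(4.2423,0,0.2805)^T$, $(0,1.2735,0)^T$ and the rudder column, each multiplied by the $30^\circ$ limit. Then
$$WB=\begin{bmatrix}0&-1&1&0\\ k&-1&-1&0\\ 0&0&0&1\end{bmatrix},\qquad k\approx1.08.$$
Choose
$$\phi(\epsilon)=\Big(\epsilon_2,\ -\frac{\epsilon_1+\epsilon_2}{2},\ \frac{\epsilon_1-\epsilon_2}{2},\ \epsilon_3\Big)^T.$$
The left sides of (6) are at least $\gamma$, $(k+1)\gamma$ and $\gamma$, and the values of $h(w_i)$ are $2$, $k+2$ and $1$. Hence $\alpha_{\rm lin}\ge1/2$ for every $\gamma>0$. By comparison, with the bounds $M=(1.4,1.4,0.3)$ used in [16], the threshold in Theorem 4 of that paper is at least $1-0.3/1.4\approx0.79$.

**Evenly spread actuators.** Let $r=3$, and let $B_m$ be arrays of unit vectors whose empirical laws converge to $\sigma$. We show that
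$$\limsup_{m\to\infty}\alpha_{\rm lin}(B_m,\gamma)\le\frac{8\gamma}{1-\gamma}.$$
Scale the rows so that $\|w_i\|=1$. Sum (8) over $i$ and average over $\epsilon$. An actuator with $y=Wb_j$ and $u=g_j^T\epsilon$ contributes
$$\tfrac{1+\gamma}{2}\,\mathbb E[u\,y^T\epsilon]-\tfrac{1-\gamma}{2}\,\|y\|_1\,\mathbb E|u|.$$
By symmetry, assume $y_1\ge y_2\ge y_3\ge0$. The linear function $u$ is orthogonal to $\epsilon_1\epsilon_2\epsilon_3$, and $|y^T\epsilon-y_3\epsilon_1\epsilon_2\epsilon_3|\le y_1+y_2$. The contribution is therefore at most
$$\Big(\gamma(y_1+y_2)-\tfrac{1-\gamma}{2}y_3\Big)_+\le\sum_i\Big(2\gamma-\tfrac{1-\gamma}{2}|y_i|\Big)_+.$$
Under $\sigma$, each $|y_i|$ is uniform on $[0,1]$, so this has mean at most $12\gamma^2/(1-\gamma)$. The right side of the summed inequality, divided by $m$, tends to $3\alpha\gamma/2$. Both empirical means converge uniformly in the unit vectors $w_i$, by equicontinuity. The bound follows.

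## 7 Summary

This paper identifies the worst-case disturbance rejection that can be guaranteed by one dominant relay per axis and a fixed linear allocator with symmetric limits. The guaranteed fraction is of order $\gamma^{r-2}$ for fixed $r$, and is $r^{-r/2}e^{O(r)}$ for fixed $\gamma$. It collapses when the loss of effectiveness exceeds a level of order $r^{-1/2}$. Under directional faults, the same quantity is the exact threshold for stability of all Filippov solutions. A better guarantee must use the geometry of a particular array, change the control law, exploit adaptation, or give up per-axis dominance and exclude directional faults.

## Appendix: Design procedure

**Step 1.** Scale the columns of $B$ by the actuator limits, and compute $\delta$.

**Step 2.** Form candidate matrices $W$ from the proofs of Theorems 2 and 3.

**Step 3.** For each candidate, maximize $\alpha$ subject to (8) and $\|g_j\|_1\le1$. This is a linear program, because $\ell$ is concave and piecewise linear.

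**Step 4.** Keep the best design, and obtain $M_i$ and $\theta$ from Remark 1.
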